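\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{On the trade-off between width and weight size\\ for tanh neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately tanh neural networks with two hidden layers approximate Sobolev-regular functions in high-order Sobolev norms, when the two widths and a bound $B\geq1$ on all weights are prescribed independently. For weights that depend continuously on the target, our upper and lower bounds agree up to constants. Without continuity, they agree up to a logarithmic factor. In particular, the approximation theorem of De Ryck, Lanthaler and Mishra holds with all weights in $[-1,1]$ and with a logarithmic gain in place of its logarithmic loss. In dimension $d\geq2$, continuously selected networks of width $W$ attain the optimal rate for $W^2$ parameters exactly when $B$ is at least of order $W^{1/d}/\ln W$.
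\end{abstract}

\section{Introduction}

Neural networks with the tanh activation function are a standard ansatz in scientific computing. A prominent example is given by physics-informed neural networks \cite{RPK}, which are inserted into a differential equation during training. An error analysis of such methods needs two inputs from approximation theory: a bound on the error in Sobolev norms, and a bound on the size of the weights.

Both were supplied by De Ryck, Lanthaler and Mishra \cite[Theorem 5.1]{DLM}. For $f\in W^{s,\infty}([0,1]^d)$ and $0\leq k<s$, they construct a tanh network $\widehat f^N$ with two hidden layers, of widths of order $N$ and $N^d$, such that
\begin{equation}\label{eq:DLM}
\|f-\widehat f^N\|_{W^{k,\infty}}=O\big(N^{-(s-k)}\ln^kN\big),
\quad\text{with weights of size } O\big(N^{d(d+s^2+k^2)/2}\big).
\end{equation}
The weights depend continuously on $f$. Related results show that deeper networks of width $W$ attain the uniform rate $W^{-2s/d}$ \cite{Langer,LWWZ}, with versions in Sobolev norms in \cite{YH}. Shallow networks attain the classical rates without logarithmic loss \cite{Mhaskar,FW,LMX}. These results leave the following issues unresolved.
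\begin{itemize}
\item The weight bounds in \cite{DLM,GR,Langer,LWWZ,FW} grow polynomially with the width, often with a large exponent. The authors of \cite{DLM} regard this growth as the main limitation of their theorem.
\item These bounds are only sufficient. The best accuracy at a \emph{prescribed} width and weight bound is explicitly left undetermined in \cite[Remark 4.3]{LWWZ}. It was found in \cite{LSYZ} for H\"older functions and deeper networks with a specially designed, partly periodic activation function, but that construction does not apply to tanh.
\item Lower bounds obtained by discretizing the parameters, as in \cite{LSYZ}, see the weight bound only through its logarithm. They cannot show that small weights change the convergence exponent.
\end{itemize}

We address these issues for tanh networks with two hidden layers. Let $N_1,N_2$ be the widths of the hidden layers, let $B\geq1$ bound every weight and bias, and set
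\begin{equation}\label{eq:P}
L=\ln(N_1N_2),\qquad \nu=\frac{LN_1^d}{N_2},\qquad
P=N_2\min\big\{N_1,\;B^dL^{d-1}\ln(1+\nu)\big\}.
\end{equation}
We prove that the best $W^{k,\infty}$-error on the unit ball of $W^{s,\infty}$, under continuous weight selection, has the exact order
\[
P^{-(s-k)/d}.
\]
This holds for every $B\geq1$ and all widths above a constant, with no relation imposed between $N_1$, $N_2$ and $B$. Discontinuous selection can gain at most a factor $(\ln(N_1N_2B))^{(s-k)/d}$.

Thus $P$ is the number of parameters that the network can actually use. For the widths in \eqref{eq:DLM} and $B=1$, the error is of order
\[
N^{-(s-k)}\big((\ln N)^{d-1}\ln\ln N\big)^{-(s-k)/d},
\]
which improves both parts of \eqref{eq:DLM} at once.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:poly} treats the approximation of polynomials with small weights, and Section \ref{sec:osc} constructs oscillating coordinates, which take over the role played by the partition of unity in \cite{DLM}. The upper and lower bounds are proved in Section \ref{sec:main} and compared with the literature in Section \ref{sec:disc}.

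\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We fix $d,s\in\N$ and write $\sigma=\tanh$. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $d$, $s$ and on the auxiliary parameters $\delta,\gamma,\Gamma,J$ wherever these occur. We use the cubes
\[
Q=[-4,4]^d,\qquad \Omega=[-\eta,\eta]^d,\qquad \eta=\frac1{8d},
\]
and write $\|\cdot\|_Q$ for the supremum norm on $Q$ and $\|\cdot\|_j$ for the norm of $W^{j,\infty}(\Omega)$.

We use the Bernstein and Markov inequalities for polynomials and two further classical facts \cite{DL}. First, if $q$ has degree at most $m$ and $|q|\leq1$ on $[-1,1]$, then $|q(z)|\leq|z+\sqrt{z^2-1}|^m$, where the branch of modulus at least one is taken. Hence
\begin{equation}\label{eq:growth}
|q(z)|\leq(2|z|+1)^m\quad(z\in\mathbb C),\qquad |q(z)|\leq e^{Cm|\im z|}\quad(|\re z|\leq5/6).
\end{equation}
Second, a function that is holomorphic and bounded by $S$ in the Bernstein ellipse with parameter $\varrho$ has $l$-th Chebyshev coefficient at most $2S\varrho^{-l}$ in modulus.

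\subsection{Sobolev spaces}
We set $\|f\|_{W^{k,\infty}}=\max_{|\alpha|\leq k}\|D^\alpha f\|_{L^\infty}$ and denote by $\U$ the unit ball of $W^{s,\infty}([0,1]^d)$. Stein's extension operator $E$ is linear and bounded from $W^{j,\infty}(\Omega)$ to $W^{j,\infty}(\R^d)$ for every $j\geq0$ \cite[Chapter VI]{Stein}.

There are linear operators $\Pi_m$, $m\in\N$, with values in the polynomials of degree at most $2dm$, such that
\begin{equation}\label{eq:jackson}
\|\Pi_mH\|_Q\lesssim\|H\|_{L^\infty(\R^d)},\qquad
\|H-\Pi_mH\|_{W^{j,\infty}(Q)}\lesssim m^{j-s}\|H\|_{W^{s,\infty}(\R^d)}\quad(0\leq j\leq s).
\end{equation}
They are obtained by substituting $u_i=5\cos\theta_i$ and taking de la Vall\'ee Poussin means in $\theta$.

\subsection{Neural networks}
The class $\NN(N_1,N_2,B)$ consists of the functions
\[
F(x)=c_0+\sum_{j=1}^{N_2}c_j\,\sigma\Big(a_{j0}+\sum_{i=1}^{N_1}a_{ji}\,\sigma(w_i\cdot x+b_i)\Big),\qquad x\in[0,1]^d,
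\]
in which every scalar parameter lies in $[-B,B]$. A \emph{continuous selection} is an assignment $\U\ni f\mapsto\widehat f\in\NN(N_1,N_2,B)$ whose parameters are continuous in $f$ with respect to the $W^{s,\infty}$-norm.

A \emph{neuron of scale $S$} is a function $\sigma(w\cdot x+b)$ with $|w|\leq S$ and $|b|\leq\frac12+S$. If a neuron of the first layer is repeated $r$ times, then a coefficient $a$ in front of it can be realized by $r$ weights equal to $a/r$. Finally, we note that
\begin{equation}\label{eq:decay}
|\sigma^{(j)}(z)|\leq C_je^{-2|\re z|}\quad(j\geq1,\ |\im z|\leq1),\qquad \sigma'(t)\geq e^{-2|t|}\quad(t\in\R).
\end{equation}

\section{Uniform approximation of polynomials with small weights}\label{sec:poly}

Throughout this section, $0<\delta<1$ and $\Gamma\geq1$ are fixed, while $m\in\N$ and $T\geq1$ are arbitrary. We approximate polynomials of degree $m$ to an accuracy of about $e^{-\Gamma T}$, using slopes $O(m/T)$ and coefficients of size about $e^{\delta T}$. It will be essential that $\delta$ may be small while $\Gamma$ is large.

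\subsection{Univariate polynomials}

\begin{lemma}\label{lem:uni}
There exist $\lambda>0$, $n\lesssim m$ and $b_1,\dots,b_n\in\R$ with
\[
\ln(1+1/\lambda)\gtrsim T/m,\qquad me^{-\delta T}\lesssim\lambda\lesssim m/T,\qquad |b_j|\leq\tfrac12+\lambda,
\]
and a linear map $q\mapsto S(t)=\sum_jc_j\sigma'(\lambda t+b_j)$ on the polynomials of degree at most $m$, such that $|q|\leq1$ on $[-1,1]$ implies
\[
\max_j|c_j|+\sup_{|\im t|\leq1/\lambda}|S(t)|\lesssim e^{\delta T},\qquad
\max_{|t|\leq1/2}|(q-S)^{(i)}(t)|\lesssim m^ie^{-\Gamma T}\quad(0\leq i\leq s).
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $m\leq c_*T$}, where $c_*=c_*(\delta,\Gamma)$ is small. In this case $C$ denotes absolute constants. Put
\[
\lambda=e^{-\delta T/(4m)}\leq\tfrac1{16},\qquad n=\lceil8(\Gamma+1)m/\delta\rceil,\qquad \tau_j=\frac{1+j/n}5,\qquad b_j=\operatorname{artanh}\tau_j<\tfrac12.
\]
By \eqref{eq:growth}, $G(z)=\int_0^zq(w/\lambda)\,dw$ is bounded by $3^me^{\delta T/4}$ for $|z|\leq1$. Let $Z(y)=\prod_j(1+\tau_jy)$. The function $G(\operatorname{artanh}y)Z(y)$ is bounded by $C^ne^{\delta T/4}$ for $|y|\leq\frac12$. Let $U$ be its Taylor polynomial of degree $n-1$ at zero. Then
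\[
\frac{U(y)}{Z(y)}=\sum_j\frac{a_j}{1+\tau_jy},\qquad a_j=\frac{U(-1/\tau_j)}{\prod_{l\neq j}(1-\tau_l/\tau_j)}.
\]
Since $\prod_{l\neq j}|\tau_j-\tau_l|=(5n)^{1-n}(j-1)!(n-j)!\geq C^{-n}$, we have $|a_j|\leq C^ne^{\delta T/4}$.

For $y=\sigma(z)$, the addition formula reads $\sigma(z+b_j)=(y+\tau_j)/(1+\tau_jy)$. Therefore $U/Z$ equals a constant plus $\sum_jc_j\sigma(z+b_j)$, with $c_j=-a_j\tau_j/(1-\tau_j^2)$. If $|z|\leq\lambda$, then $|y|\leq2\lambda$, and the Taylor remainder gives $|G-U/Z|\leq C^ne^{\delta T/4}\lambda^n$. We put $z=\lambda t$ and differentiate. Cauchy's estimates yield
\[
|(q-S)^{(i)}(t)|\lesssim C^ne^{\delta T/4}\lambda^{n-1}\leq C^ne^{\delta T/4-(\Gamma+1)T}\qquad(|t|\leq\tfrac12).
\]
All claims follow once $c_*$ is so small that $nC^n\leq e^{\delta T/4}$.

\emph{Case 2: $m>c_*T$.} Let $G=q\chi_a$ be as in Lemma \ref{lem:window}, where $a=C_2m$ and $C_2\geq\max\{200,144(\Gamma+1)/c_*\}$. Put $\lambda=C_1m/T\lesssim m$. If $C_1$ is large enough, then $\lambda\geq12$ and, in the strip $|\im t|\leq3/\lambda$,
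\begin{equation}\label{eq:G}
|G|\leq e^{\delta T/2},\qquad |G|\leq e^{-\Gamma T}\ \text{ if }|\re t|\geq1,\qquad |G-q|\leq e^{-\Gamma T}\ \text{ if }|\re t|\leq\tfrac7{12}.
\end{equation}
The Fourier transform of $\sigma'$ is $\pi\xi/\sinh(\pi\xi/2)$, whose reciprocal is $\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-\xi y}dy$. Hence
\[
G(t)=\int_\R\sigma'(\lambda t-b)D(b)\,db,\qquad D(b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}G\Big(\frac{b+\ii y}\lambda\Big)dy.
\]
The function $D$ is entire, real on $\R$, and bounded by $e^{\delta T/2}$ for $|\im b|\leq1$.

We discretize this integral by the trapezoidal rule with step $h=1/((\Gamma+1)T)$. For an integrand that is holomorphic and decays uniformly in $|\im b|\leq1$, with $L^1$-norm at most $I$ on each horizontal line, the error of this rule is at most $2I/(e^{2\pi/h}-1)$ \cite[Theorem 5.1]{TW}. By \eqref{eq:decay}, the error in the $i$-th derivative is thus $O(\lambda^ie^{-\Gamma T})$.

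By \eqref{eq:decay} and \eqref{eq:G}, discarding the nodes with $|jh|>\lambda$ causes an error of the same order. So does replacing $G$ by $q$, by Cauchy's estimates on discs of radius $1/\lambda$. We obtain $S(t)=\sum_{|jh|\leq\lambda}hD(jh)\sigma'(\lambda t-jh)$, which has $O(m)$ terms. The bound in the strip follows from \eqref{eq:decay}.
\end{proof}

\subsection{Multivariate polynomials}

A polynomial of degree $m$ is a sum of ridge polynomials in $O(m^{d-1})$ directions. The next lemma shows that polynomial factors of degree $O(A)$ reduce the number of directions by a factor $A^{d-1}$.

\begin{lemma}\label{lem:ridge}
Let $A\in\N$. There is a set of $O(\lceil m/A\rceil^{d-1})$ unit vectors $\omega$, each with an index $i(\omega)\in\{1,\dots,d\}$, such that every polynomial $p$ of degree at most $m$ on $\R^d$ can be written as
\[
p(u)=\sum_\omega\ \sum_{|\alpha|\leq2d(A-1),\ \alpha_{i(\omega)}=0}u^\alpha q_{\omega,\alpha}(\omega\cdot u).
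\]
The polynomials $q_{\omega,\alpha}$ have degree at most $m$, depend linearly on $p$, and are bounded on $[-2,2]$ by $C^Am^{1/2}\|p\|_{L^2(Q)}$, where $C=C(d)$.
\end{lemma}

\begin{proof}
Let $\|p\|_{L^2(Q)}\leq1$. On the unit ball with normalized Lebesgue measure, the projection onto the orthogonal polynomials of degree $l$ has the kernel
\[
\Big(1+\frac{2l}d\Big)\int_{S^{d-1}}C_l^{d/2}(\omega\cdot x)\,C_l^{d/2}(\omega\cdot y)\,d\omega,
\]
where $C_l^{d/2}$ is the Gegenbauer polynomial and $d\omega$ is normalized \cite{Petrushev,Xu}. Consequently,
\[
p(u)=\int_{S^{d-1}}R(\omega,\omega\cdot u)\,d\omega,\qquad R(\omega,t)=\sum_{l\leq m}\Big(1+\frac{2l}d\Big)a_l(\omega)C_l^{d/2}(t/4),
\]
where $a_l(\omega)$ is the mean of $p(y)C_l^{d/2}(\omega\cdot y/4)$ over $|y|\leq4$. For fixed $\omega$, these ridge polynomials are orthogonal on the ball, with squared norms $\asymp(l+1)^{d-2}$. Moreover, $|C_l^{d/2}|\lesssim(l+1)^{d/2-1}$ on $[-\frac34,\frac34]$ \cite{Szego}. The inequalities of Bessel and Cauchy--Schwarz give $|R(\omega,t)|\lesssim m^{d-1/2}$ for $|t|\leq3$. This settles the case $d=1$.

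For $d\geq2$, let $\omega(\theta)$ denote spherical coordinates, regarded as a map on the torus $\mathbb T^{d-1}$. The measure $d\omega$ is the image of a measure with bounded density on the torus. Since $R(\omega(\theta),\omega(\theta)\cdot u)$ has degree at most $2m$ in each $\theta_i$, we may replace this density by a de la Vall\'ee Poussin mean $w$, which is bounded and has degree $O(m)$.

Put $\Phi(\theta,t)=w(\theta)R(\omega(\theta),t)$. Then $p(u)$ is the mean value of $\theta\mapsto\Phi(\theta,\omega(\theta)\cdot u)$, a trigonometric polynomial of degree less than $C_1m$ in each variable. Let $n=\lceil C_1m/A\rceil$ and
\[
\mathcal D=\prod_{i=1}^{d-1}\prod_{l=1}^{A-1}\Big(1+\frac{\partial_{\theta_i}^2}{(ln)^2}\Big).
\]
This operator preserves the mean and annihilates all other frequencies in $n\mathbb Z^{d-1}$ that occur. Hence $p(u)$ is the average of $\mathcal D[\Phi(\theta,\omega(\theta)\cdot u)]$ over the uniform grid with $n^{d-1}$ points.

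Let $\theta_0$ be a grid point and $\omega_0=\omega(\theta_0)$. By Taylor expansion in $t$, its contribution is $\sum_\beta u^\beta q_\beta(\omega_0\cdot u)$, where
\[
q_\beta(t)=n^{1-d}\,\mathcal D\Big[(\omega(\theta)-\omega_0)^\beta\,\frac{\partial_t^{|\beta|}\Phi(\theta,t)}{\beta!}\Big]_{\theta=\theta_0}.
\]
Only $|\beta|\leq2(d-1)(A-1)$ occurs, since this is the order of $\mathcal D$.

For complex $\theta$ with $|\theta-\theta_0|_\infty\leq1/n$, and $t$ within $1/(2n)$ of $[-2,2]$, \eqref{eq:growth} and its trigonometric analogue give $|\Phi|\leq C^Am^{d-1/2}$. Also $|\omega(\theta)-\omega_0|\leq C/n$. By Cauchy's estimate in $t$, the bracket is at most $C^Am^{d-1/2}$ for these $\theta$ and $t\in[-2,2]$. The product formula for $\sinh$ shows that the coefficient of $\partial_{\theta_i}^{2j}$ in the $i$-th factor of $\mathcal D$ is at most $(\pi/n)^{2j}/(2j+1)!$. Cauchy's estimates in $\theta$ now give $|q_\beta|\leq C^An^{1-d}m^{d-1/2}\leq C^Am^{1/2}$, after enlarging $C$.

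Finally, choose $i=i(\omega_0)$ with $|\omega_{0,i}|\geq d^{-1/2}$, and substitute $u_i=(t-\sum_{l\neq i}\omega_{0,l}u_l)/\omega_{0,i}$ in $u^\beta$, where $t=\omega_0\cdot u$. This removes $u_i$ at the cost of another factor $C^A$. The degrees remain at most $m$, because $\deg q_\beta\leq m-|\beta|$.
\end{proof}

Applying Lemma \ref{lem:uni} to each $q_{\omega,\alpha}$ gives the approximation that we use in the second hidden layer.

\begin{corollary}\label{cor:second}
Let $A\in\N$. There are $O(m\lceil m/A\rceil^{d-1})$ affine functions $z_j$, with $\sigma(z_j)$ of scale $O(m/T)$, and indices $i(j)$, such that every polynomial $p$ of degree at most $m$ satisfies
\[
\Big\|p-\sum_j\sum_\alpha G_{j,\alpha}u^\alpha\sigma'(z_j(u))\Big\|_s\lesssim C^Am^{s+1}e^{-\Gamma T}\|p\|_Q,\qquad
|G_{j,\alpha}|\lesssim C^Am^{1/2}e^{\delta T}\|p\|_Q.
\]
Here $|\alpha|\leq2d(A-1)$, $\alpha_{i(j)}=0$, and the numbers $G_{j,\alpha}$ depend linearly on $p$.
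\end{corollary}

For the first hidden layer we need $\sigma$ instead of $\sigma'$. We also need a smaller network when the degree in one variable is low.

\begin{lemma}\label{lem:first}
There is an exponent $C_0=C_0(d,s)$ such that the following holds.
\begin{enumerate}
\item[(a)] There are $O(m^d)$ neurons of scale $O(m/T)$ such that every polynomial $p$ of degree at most $m$ has an approximation $\widehat p$ in their span with $\|p-\widehat p\|_s\lesssim m^{C_0}e^{-\Gamma T}\|p\|_{L^2(Q)}$. The coefficients of $\widehat p$ are linear in $p$ and are $O(m^{1/2}e^{\delta T}\|p\|_{L^2(Q)})$.
\item[(b)] Let $d\geq2$, $\gamma>0$ and $e^{\gamma T}\leq\mu\leq m$. For polynomials that also have degree at most $\mu$ in one prescribed variable, the same holds with $O(\mu m^{d-1})$ neurons and with $\|p\|_Q$ in place of $\|p\|_{L^2(Q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $q$ be univariate, of degree at most $m$, with $|q|\leq1$ on $[-2,2]$. Then $|q'|\lesssim m$ on $[-1,1]$. We apply Lemma \ref{lem:uni} to $q'$, with $\delta/2$ in place of $\delta$, and integrate. This approximates $q$ by
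\begin{equation}\label{eq:integrated}
q(0)+\sum_j\frac{c_j}\lambda\big(\sigma(\lambda t+b_j)-\sigma(b_j)\big),\qquad |c_j|/\lambda\lesssim e^{\delta T},
\end{equation}
with error $O(m^{s+1}e^{-\Gamma T})$ in $W^{s,\infty}([-\frac12,\frac12])$. The constants are multiples of the neurons $\sigma(b_j)$ and $\sigma(\frac12)$. It remains to use Lemma \ref{lem:ridge} with $A=1$.

(b) Let the variable be $x_1$ and let $\|p\|_Q\leq1$. Put $m_1=\mu$ and $m_l=m$ for $l>1$. Call an error \emph{negligible} if it is $O(m^{C_0}e^{-\Gamma T})$ for some $C_0(d,s)$. Let $G=p\prod_l\chi_{200m_l}(x_l)$. Lemma \ref{lem:window}, applied in each variable, and a shift of contours give
\[
\|G-p\|_0\lesssim e^{-\mu},\qquad\|G\|_{L^2(\R^d)}\lesssim1,\qquad|\mathcal FG(\xi)|\lesssim\prod_le^{-(|\xi_l|-Cm_l)_+},
\]
where $\mathcal F$ is the Fourier transform. Up to a negligible error, $p$ therefore equals on $\Omega$ the Fourier integral of $G$ over a box $|\xi_l|\leq C'm_l$.

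The part with $|\xi|_\infty\leq\mu$ has $L^2$-norm $O(1)$, and it differs negligibly on $Q$ from its Taylor polynomial of degree $O(\mu)$. By (a), it requires $O(\mu^d)$ neurons.

We split the rest of the box into the pieces $\tau/2<|\xi|_\infty=|\xi_l|\leq\tau$, where $1\leq l\leq d$ and $\tau=2\mu,4\mu,\ldots$ with $\tau\lesssim m$. On such a piece put $h=\xi_l/\tau$, and let a prime denote omission of the $l$-th coordinate. Fix $\zeta\in C_c^\infty((-1,1)^{d-1})$ equal to one on $[-\frac12,\frac12]^{d-1}$. Expanding $\zeta(x')e^{\ii\xi'\cdot x'}$ in a Fourier series of period $2\pi/|h|$ gives
\[
e^{\ii\xi\cdot x}=\Big(\frac{|h|}{2\pi}\Big)^{d-1}\sum_{n\in\mathbb Z^{d-1}}\mathcal F\zeta(hn-\xi')\,e^{\ii\xi_l(x_l+n\cdot x'/\tau)}\qquad(x\in\Omega).
\]
We keep those $n$ for which $|n_j|\leq2(\mu+\sup|\xi_j|)$ for all $j\neq l$, with the supremum taken over the piece. The other terms are negligible, since $\mathcal F\zeta$ decays rapidly and $\mu\geq e^{\gamma T}$. The number of terms kept is $O(\mu\tau^{d-2})$: either $l\neq1$ and $|n_1|\lesssim\mu$, or $l=1$ and $\tau\lesssim\mu$.

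Now integrate against $\mathcal FG$ and take real parts. Each $n$ yields a ridge function with frequencies $O(\tau)$, which is $O(\tau^{1/2})$ by the Cauchy--Schwarz inequality. We replace its profile by a Taylor polynomial of degree $O(\tau)$, with negligible error on $[-2,2]$. The difference between $p$ and the sum of all these polynomials has degree $O(m)$ and is negligible on $\Omega$. By Markov's inequality it is negligible in $\|\cdot\|_s$. Finally, \eqref{eq:integrated} uses $O(\tau)$ neurons for each profile, and $\sum_\tau\mu\tau^{d-1}\lesssim\mu m^{d-1}$.
\end{proof}

\section{Approximation of oscillating coordinates}\label{sec:osc}

We will feed the second layer with functions that oscillate about $\rho$ times in each variable. A single neuron of that layer then acts in about $\rho^d$ cells at once.

\begin{lemma}\label{lem:carrier}
Let $0<\delta<1$. There is $T_*=T_*(d,s,\delta)\geq1$ such that for all $\rho\in\N$ and $T_0\geq T_*$ there are functions $v_0,v_1$ with the following properties.
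\begin{enumerate}
\item[(a)] Each $v_\iota$ is a combination of $O(\rho)$ neurons of scale $O(\rho/T_0)$, with coefficients $O(e^{\delta T_0})$, and $|v_\iota|\leq Ce^{\delta T_0}$ on $\R$.
\item[(b)] On $[-\frac14,\frac14]$, the $i$-th derivative of $v_\iota(x)-\frac\eta2\cos(30\rho x-\iota\pi/2)$ is bounded by $\eta\rho^i/200$, for $0\leq i\leq s$.
\item[(c)] For $\Gamma\geq1$, $A\in\N$ and $0\leq a\leq2d(A-1)$, there are polynomials $V_{\iota,a}$ of degree $O(A\rho)$, with $V_{\iota,0}=1$, such that $\|v_\iota^a-V_{\iota,a}\|_{W^{s,\infty}([-4,4])}\lesssim\rho^{2s+1}e^{-\Gamma AT_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:uni}, with $(\delta/2,1,T_0)$ in place of $(\delta,\Gamma,T)$, to the Taylor polynomial of degree $C\rho$ of the cosine term in (b). Let $v_\iota(x)$ be the average of the resulting function $S$ over $[x-c/\rho,x+c/\rho]$. Taking $C$ large, $c$ small and then $T_*$ large gives (b). The average of $\sigma'(\lambda t+b_j)$ is $\rho/(2c\lambda)$ times a difference of two neurons. Since $\rho/\lambda\lesssim e^{\delta T_0/2}$, this gives (a).

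The bound $|v_\iota|\leq Ce^{\delta T_0}$ holds in the whole strip $|\im t|\leq1/\lambda$. This strip contains the Bernstein ellipse of $[-4,4]$ with parameter $\varrho=1+1/(4\lambda)$, and $\ln\varrho\gtrsim T_0/\rho$. Truncating the Chebyshev series of $v_\iota^a$ at degree $n$ causes a $W^{s,\infty}$-error
\[
\lesssim e^{CAT_0}\sum_{l>n}l^{2s}\varrho^{-l}\lesssim e^{CAT_0}\rho^{2s+1}\varrho^{-n/2}.
\]
Choosing $n$ as a large multiple of $A\rho$ proves (c).
\end{proof}

For $\iota\in\{0,1\}^d$ we write $v_\iota(x)=(v_{\iota_1}(x_1),\dots,v_{\iota_d}(x_d))$. By (b), this maps $\Omega$ into $\Omega$. Although the accuracy in (b) is only a constant, the next representation is exact.

\begin{lemma}\label{lem:lift}
Let $\|h\|_j\leq\rho^{j-s}$ for $0\leq j\leq s$. Then
\[
h(x)=\sum_{\iota\in\{0,1\}^d}H_\iota(x,v_\iota(x))\qquad(x\in\Omega),
\]
where $H_\iota(x,u)$ is a polynomial of degree $O(\rho)$ in $x$ and
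\begin{equation}\label{eq:H}
\sup_{x\in Q}\|\partial_x^\alpha H_\iota(x,\cdot)\|_{W^{s,\infty}(\R^d)}\lesssim\rho^{|\alpha|-s}\qquad(|\alpha|\leq s).
\end{equation}
The map $h\mapsto H_\iota$ is linear and bounded in the supremum norms.
\end{lemma}

\begin{proof}
We first work in one variable, with $v\in\{v_0,v_1\}$. Let $U=[-0.45\eta,0.45\eta]$. Number consecutively the intervals of monotonicity of the cosine in Lemma \ref{lem:carrier}(b) that meet $[-\eta,\eta]$. They lie in $[-\frac14,\frac14]$. Where the cosine has modulus at most $0.95$, we have $|v'|\geq4\eta\rho$, and elsewhere $v\notin U$. Hence, for $u\in U$, the $m$-th interval contains exactly one solution $y_m(u)$ of $v(y)=u$, and
\[
|y_m-y_{m'}|\gtrsim|m-m'|/\rho,\qquad |y_m^{(j)}|\lesssim1/\rho\quad(1\leq j\leq s).
\]

Let $\kappa(x)=(6\mathsf T_n(x/6)/(nx))^2$, where $\mathsf T_n$ is the Chebyshev polynomial of odd degree $n\asymp\rho$. Then $\kappa(0)=1$, and \eqref{eq:growth} with Cauchy's estimates gives $|\kappa^{(j)}(x)|\lesssim n^j(1+n|x|)^{-2}$ for $|x|\leq4.5$ and $j\leq2s$. If $n/\rho$ is large enough, the symmetric matrix $\mathcal K(u)=(\kappa(y_m(u)-y_{m'}(u)))_{m,m'}$ is within $\frac12$ of the identity in the $\ell^1$ operator norm. Its derivatives up to order $s$ are bounded in that norm, and so are those of its inverse. The functions
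\[
\ell_m(x,u)=\sum_{m'}\kappa(x-y_{m'}(u))\,(\mathcal K(u)^{-1})_{m'm}
\]
therefore satisfy $\ell_m(y_{m'}(u),u)=\delta_{mm'}$ and $\sum_m|\partial_x^a\partial_u^b\ell_m|\lesssim\rho^a$ for $|x|\leq4$ and $a,b\leq s$.

Choose a smooth $\chi\geq0$ that is supported in the interior of $U$ and equals one on $[-0.4\eta,0.4\eta]$. Since $\min\{|\cos|,|\sin|\}<0.71$, we have $\chi(v_0)+\chi(v_1)\geq1$ on $[-\frac14,\frac14]$. Define
\begin{align*}
\widetilde h(x)&=Eh(x)\Big/\prod_i\big(\chi(v_0(x_i))+\chi(v_1(x_i))\big),\\
H_\iota(x,u)&=\sum_{m_1,\dots,m_d}\widetilde h\big(y_{m_1}(u_1),\dots,y_{m_d}(u_d)\big)\prod_i\chi(u_i)\ell_{m_i}(x_i,u_i).
\end{align*}
Here the $i$-th coordinate uses $v=v_{\iota_i}$, and $H_\iota=0$ for $u\notin U^d$. Derivatives of $\widetilde h$ of order $j$ are $O(\rho^{j-s})$, so the chain rule gives \eqref{eq:H}. By the interpolation property, $H_\iota(x,v_\iota(x))=\widetilde h(x)\prod_i\chi(v_{\iota_i}(x_i))$ on $\Omega$. Summing over $\iota$ completes the proof.
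\end{proof}

\section{Main results}\label{sec:main}

We recall the quantities $L$, $\nu$ and $P$ from \eqref{eq:P}. In the theorems below, the constants and the threshold $N_0$ depend only on $d$ and $s$.

\subsection{Approximation of functions in Sobolev spaces}

\begin{theorem}\label{thm:upper}
Let $N_1,N_2\geq N_0$ and $B\geq1$. For every $f\in\U$ there is $\widehat f\in\NN(N_1,N_2,B)$ such that
\[
\|f-\widehat f\|_{W^{k,\infty}([0,1]^d)}\leq C\,P^{-(s-k)/d}\qquad\text{for all }k=0,\dots,s-1.
\]
The first hidden layer and the output layer do not depend on $f$. The remaining weights depend continuously on $f$, even with respect to the supremum norm.
\end{theorem}

\begin{proof}
We first remove the frequencies of $f$ below a level $\rho$. The remainder is expressed in oscillating coordinates and approximated there by polynomials of degree about $M$, which gives an error of order $(\rho M)^{k-s}$. Unused neurons are then spent on making the weights small.

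We transfer $f$ to $\Omega$ by the map $x\mapsto\eta(2x-1)$. A neuron of scale $B/4$ on $\Omega$ corresponds to a neuron on $[0,1]^d$ with parameters in $[-B,B]$.

\medskip\noindent\textbf{Step 1: choice of the parameters.}
Put $\vartheta=1/(20d)$, $\delta=\vartheta/(12d)$ and $\gamma=1/(2d(d+1))$. We choose, in this order, $\Gamma$ and $J\in\N$ large, $\eps$ small, $\eps'$ small and $N_0$ large. Implied constants do not depend on the last three, except that $\lesssim_\eps$ allows dependence on $\eps$. We write $o(1)$ for a quantity that the last three choices make as small as we wish, uniformly in $N_1,N_2,B$.

Call the widths \emph{balanced} if $d\geq2$ and $L^{1-d}<\nu<e^{L/2}$. Let $T_0=\ln(1+\nu)+1/\eps$. Set $A=\lceil L/T_0\rceil$ in the balanced case and $A=1$ otherwise, and define
\[
\rho=\big\lfloor\eps\min\{BT_0,(N_1/A^{d-1})^{1/d}\}\big\rfloor,\qquad M=\lceil\eps'P^{1/d}/\rho\rceil,\qquad T=\ln(\rho MN_2).
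\]
Since $\nu\leq N_1^{d+1}$, we have $T_0\lesssim\ln N_1$. Balanced widths satisfy $N_1\geq e^{L/(d+1)}/L$ and $N_2\geq e^{L/2}$. In all cases it follows that
\begin{equation}\label{eq:par}
\rho\geq1,\quad A\leq L,\quad T\leq2L,\quad A\rho\lesssim\eps BL,\quad(A-1)T_0\leq2T,\quad C^A\lesssim e^{\delta T}.
\end{equation}
The last bound holds for each constant $C$ used below, because $A-1\leq2\eps T$.

Next, $T_0^dA^{d-1}\gtrsim L^{d-1}\ln(1+\nu)$. Indeed, this is clear if $d=1$ or $\nu\leq L^{1-d}$, and otherwise $AT_0\geq L/2$. Hence $P\lesssim_\eps N_2\rho^dA^{d-1}$. As $A\lesssim\ln N_2$, we obtain
\begin{equation}\label{eq:count}
n:=M\lceil M/A\rceil^{d-1}\lesssim A+M^dA^{1-d}=o(1)N_2.
\end{equation}

We also claim that
\begin{equation}\label{eq:slope}
\frac{\rho Me^{\delta T_0}}{TN_1}=o(1)B.
\end{equation}
To see this, use $\rho M\leq\rho+\eps'P^{1/d}$. The term $\rho$ contributes $\lesssim_\eps BN_1^{(d+1)\delta-1}\ln N_1$. For the other term, note that
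\[
P^{1/d}\leq BLN_1\Big(\frac{\ln(1+\nu)}\nu\Big)^{1/d}\leq BLN_1(1+\nu)^{-1/(2d)}.
\]
Moreover, $L/T\lesssim(1+\nu)^{1/(4d)}$, since $T\geq L/3$ if $N_2\geq N_1^{1/2}$, and $\nu\geq e^{L/3}$ otherwise. As $\delta\leq1/(4d)$, this term contributes $\lesssim_\eps\eps'B$. This proves \eqref{eq:slope}.

\medskip\noindent\textbf{Step 2: construction of the network.}

\emph{Step 2a: low frequencies.} Let $a=\operatorname{artanh}(f/2)$ and $q=\Pi_\rho Ea$. Let $\widehat q$ be given by Lemma \ref{lem:first}(a), with $\ln N_1$ in place of $T$. Since $\rho\leq N_1$ and $\Gamma$ is large, $\|a-\widehat q\|_j\lesssim\rho^{j-s}$ for $j\leq s$. In particular, $a$ and $\widehat q$ are bounded in $W^{s,\infty}(\Omega)$. Therefore
\[
h:=f-2\sigma(\widehat q)=2(a-\widehat q)\int_0^1\sigma'\big(\widehat q+t(a-\widehat q)\big)dt
\]
satisfies $\|h\|_j\lesssim\rho^{j-s}$ for $j\leq s$. Let $v_\iota$ and $H_\iota$ be given by Lemmas \ref{lem:carrier} and \ref{lem:lift}.

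\emph{Step 2b: high frequencies.} Put $M_1=\lceil M^{3/5}\rceil$ and split $\Pi_MH_\iota$, with $\Pi_M$ acting in $u$, into the two parts
\[
\Pi_{M_1}H_\iota(x,\cdot)\qquad\text{and}\qquad(\Pi_M-\Pi_{M_1})H_\iota(x,\cdot).
\]
By \eqref{eq:jackson} and \eqref{eq:H}, they are $O(\rho^{-1})$ and $O(\rho^{-1}M^{-3/5})$ on $Q\times Q$. For each $x$, we apply Corollary \ref{cor:second} to them, with $m=2dM_1$ and $m=2dM$ respectively. By linearity, the coefficients $G_{j,\alpha}(x)$ are polynomials of degree $O(\rho)$.

From now on, $j$ runs over the terms of both parts and of all $\iota$. With $\iota=\iota(j)$, define
\[
Z_j=z_j\circ v_\iota,\qquad g_j^*=\sum_\alpha G_{j,\alpha}v_\iota^\alpha,\qquad g_j(x)=\sum_\alpha G_{j,\alpha}(x)\prod_iV_{\iota_i,\alpha_i}(x_i).
\]
The polynomial $g_j$ has degree $O(A\rho)$, and degree $O(\rho)$ in $x_{i(j)}$. Let $\widehat g_j$ be its approximation from Lemma \ref{lem:first}, with $L$ in place of $T$. We use part (b) if $A>1$ and $\rho\geq e^{\gamma L}$, and part (a) otherwise.

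Let $D=\lfloor cN_2/n\rfloor$. Put $D_j=D\lceil M^{2/5}\rceil$ for terms of the first part and $D_j=D$ for terms of the second. Then $\sum_jD_j\lesssim Dn$, so a small constant $c$ ensures that
\begin{equation}\label{eq:N2}
2+(J+1)\sum_jD_j\leq N_2.
\end{equation}
By \eqref{eq:count}, $D\geq1$. Also $D\gtrsim N_2/M^d$, whence $D^{-1}\leq D^{-\vartheta}\lesssim M^{1/20}N_2^{-\vartheta}$.

For both parts, Corollary \ref{cor:second} gives $\|G_{j,\alpha}\|_Q/D_j\lesssim C^Ae^{\delta T}\rho^{-1}M^{-1/10}/D$. If $A=1$, only $\alpha=0$ occurs. If $A>1$, then $AT_0\geq L$, and Lemma \ref{lem:carrier} with \eqref{eq:par} bounds $\prod_iV_{\iota_i,\alpha_i}$ on $Q$ by $O(C^Ae^{4d\delta T})$. There are at most $C^A$ indices $\alpha$. Altogether,
\begin{equation}\label{eq:small}
\frac{\|g_j\|_Q}{D_j}\lesssim e^{6d\delta T}\rho^{-1}M^{-1/20}N_2^{-\vartheta}\leq\rho^{-3/4}e^{-\vartheta T/2}.
\end{equation}

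\emph{Step 2c: multiplication.} By solving a Vandermonde system and rescaling, we find $\beta>0$ and $\beta_0,\dots,\beta_J\in[-1,1]$ with $\sum_i\beta_ii^l=\beta\delta_{l1}$ for $0\leq l\leq J$. Taylor's formula with integral remainder gives
\[
\sum_{i=0}^J\beta_i\sigma(z+ig/\beta)=g\sigma'(z)+g^J\mathcal E(z,g),
\]
where $\mathcal E$ and each of its derivatives are bounded on $\R^2$. We define
\begin{equation}\label{eq:fhat}
\widehat f=2\sigma(\widehat q)+\sum_jD_j\sum_{i=0}^J\beta_i\,\sigma\Big(Z_j+\frac{i\,\widehat g_j}{\beta D_j}\Big).
\end{equation}
The factors $2$ and $D_j$ are realized by repeating neurons. By \eqref{eq:N2}, the second layer has at most $N_2$ neurons, and all output weights lie in $[-1,1]$.

\medskip\noindent\textbf{Step 3: the error.}
We have $f-\widehat f=R_1+R_2+R_3-R_4$, where
\begin{align*}
R_1&=\sum_\iota(H_\iota-\Pi_MH_\iota)(x,v_\iota(x)),&
R_2&=\sum_\iota(\Pi_MH_\iota)(x,v_\iota(x))-\sum_jg_j^*\sigma'(Z_j),\\
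R_3&=\sum_j(g_j^*-\widehat g_j)\sigma'(Z_j),&
R_4&=\sum_jD_j(\widehat g_j/D_j)^J\,\mathcal E(Z_j,\widehat g_j/D_j).
\end{align*}
By \eqref{eq:jackson} and \eqref{eq:H}, $|\partial_x^\alpha\partial_u^{\alpha'}(H_\iota-\Pi_MH_\iota)|\lesssim\rho^{|\alpha|-s}M^{|\alpha'|-s}$. The $l$-th derivatives of $v_\iota$ are $O(\rho^l)$. The chain rule thus gives $\|R_1\|_k\lesssim(\rho M)^{k-s}$.

In the remaining estimates, $C'$ depends only on $d$ and $s$. Corollary \ref{cor:second} also applies to the $x$-derivatives of the two parts, by linearity. Hence $\|R_2\|_s\lesssim e^{(C'-\Gamma)T}$.

If $A=1$, then $g_j^*=g_j$. Otherwise Lemma \ref{lem:carrier}(c) applies with $AT_0\geq L$. Together with Markov's inequality and Lemma \ref{lem:first}, this gives
\[
\|g_j^*-g_j\|_s+\|g_j-\widehat g_j\|_s\lesssim e^{(C'-\Gamma)L}.
\]
Since $\|Z_j\|_s\lesssim M\rho^s$ and there are at most $N_2$ terms, $\|R_3\|_s\lesssim e^{(C'-\Gamma)L}$.

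Finally, \eqref{eq:small} and Markov's inequality show that $\|\widehat g_j/D_j\|_0\lesssim e^{-\vartheta T/2}$ and $\|\widehat g_j/D_j\|_s\lesssim e^{C'T}$. In a derivative of $R_4$ of order at most $s$, each term retains at least $J-s$ undifferentiated factors $\widehat g_j/D_j$. Hence $\|R_4\|_s\lesssim e^{C'T-(J-s)\vartheta T/2}$.

For large $\Gamma$ and $J$, the last three errors are $O(e^{-sT})=O((\rho M)^{-s})$. Since $\rho M\geq\eps'P^{1/d}$, the error bound follows.

\medskip\noindent\textbf{Step 4: the first layer and the size of the weights.}
The neurons of the first layer have scales $O(\rho/\ln N_1)$, $O(\rho/T_0)$ or $O(A\rho/L)$. All of these are $O(\eps B)$, hence at most $B/4$. We divide the layer into four groups of $\lfloor N_1/4\rfloor$ neurons. Each group is filled with equally many copies of the neurons assigned to it.

\emph{The function $\widehat q$} uses $O(\rho^d)=O(\eps^dN_1)$ neurons. After repetition, its weights are
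\[
\lesssim\rho^{1/2}N_1^\delta\,\frac{\rho^d}{N_1}\leq\rho^{1/2}N_1^\delta\Big(\frac{\rho^d}{N_1}\Big)^{1/(2d)}\lesssim BN_1^{\delta-1/(2d)}\ln N_1=o(1)B.
\]

\emph{The functions $v_0(x_i)$ and $v_1(x_i)$} use $O(\rho)$ neurons, which enter $Z_j$ with coefficients $O(Me^{\delta T_0}/T)$. Each is repeated $\gtrsim N_1/\rho$ times, so the weights are $o(1)B$ by \eqref{eq:slope}.

\emph{The constant terms of the $z_j$} are $O(1+M/T)$. We realize them by copies of the neuron $\sigma(\frac12)$. The weights are $O((1+M/T)/N_1)=o(1)B$, again by \eqref{eq:slope}.

\emph{The functions $\widehat g_j$} share at most $d$ families of neurons. If $A=1$, or if Lemma \ref{lem:first}(b) was used, these have $O(\rho^dA^{d-1})=O(\eps^dN_1)$ members. Otherwise the widths are balanced and $\rho<e^{\gamma L}$, so they have $O(L^de^{L/(2d+2)})=o(1)N_1$ members. In each case the number $D'$ of repetitions satisfies $D'\geq1$ and $D'\gtrsim N_1/(A\rho)^d$. Therefore $1/D'\leq(D')^{-\vartheta/2}\lesssim(A\rho)^{1/40}N_1^{-\vartheta/2}$. By \eqref{eq:small}, the corresponding weights in \eqref{eq:fhat} are
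\[
\lesssim(A\rho)^{1/2}e^{\delta L}\rho^{-3/4}e^{-\vartheta T/2}/D'\lesssim Le^{(\delta-\vartheta/2)L}=o(1).
\]

Thus $\widehat f\in\NN(N_1,N_2,B)$. Only the coefficients of $\widehat q$ and of the $\widehat g_j$ depend on $f$. They arise from $f$ through linear maps that are bounded in the supremum norm and through compositions with smooth functions. This proves the continuity.
\end{proof}

\subsection{Lower bounds}

A neuron of the second layer has $N_1$ incoming weights. However, when its input is steep, its output depends on that input only near the zero set. The next lemma quantifies this by a volume argument. Covering the inputs themselves to accuracy $2^{-T}$ would require an entropy of order $T^{d+1}$.

\begin{lemma}\label{lem:volume}
Let $J,T\in\N$ and $0<b\leq1$. Let $\mathcal G$ be the set of real power series $u=\sum_\alpha u_\alpha y^\alpha$ in $d$ variables with $\|u\|:=\sum_\alpha2^{|\alpha|}|u_\alpha|\leq1$ and $|u(0)|\geq b$. There is $\mathcal G'\subset\mathcal G$ with $\ln|\mathcal G'|\leq T^d\ln(8/b^J)$ such that for every $u\in\mathcal G$, some $\widetilde u\in\mathcal G'$ satisfies
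\[
\sup_{[-1,1]^d}|\sigma(Su)-\sigma(S\widetilde u)|\leq C_JS^{1-J}+3S\,2^{-T}\qquad\text{for all }S\geq1.
\]
\end{lemma}

\begin{proof}
Let $X$ be the space of polynomials of degree less than $T$. Let $r\leq T^d$ be its dimension, $\mathcal B$ its unit ball for the submultiplicative norm $\|\cdot\|$, and $[\,\cdot\,]$ the truncation to $X$. Put
\[
O(u)=\{[u+qu^J]:q\in\tfrac14\mathcal B\}\subset2\mathcal B.
\]
The map $q\mapsto[qu^J]$ is triangular in the monomial basis, with diagonal entries $u(0)^J$. Hence $\operatorname{vol}O(u)\geq(b^J/4)^r\operatorname{vol}\mathcal B$. A maximal family $\mathcal G'$ with pairwise disjoint sets $O(u)$ therefore has at most $(8/b^J)^r$ members.

For $u\in\mathcal G$, maximality gives $\widetilde u\in\mathcal G'$ and $q,\widetilde q\in\frac14\mathcal B$ with $[u+qu^J]=[\widetilde u+\widetilde q\widetilde u^J]$. The untruncated series differ by at most $3\cdot2^{-T}$ on $[-1,1]^d$. There we also have $|qu^J|\leq|u|/4$, so
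\[
|\sigma(Su)-\sigma(S(u+qu^J))|\leq S|u|^J\sigma'(3S|u|/4)\leq C_JS^{1-J}.
\]
The same bound holds for $\widetilde u$, and the triangle inequality finishes the proof.
\end{proof}

Write $\Lambda=\ln(N_1N_2B)$. If $P<N_1N_2$, then $B\ln(1+\nu)<N_1$. Since $\nu\geq1/N_2$, this implies
\begin{equation}\label{eq:B}
B\leq2N_1N_2\qquad\text{and}\qquad L\leq\Lambda\leq3L.
\end{equation}

We localize as follows. Divide $[0,1]^d$ into $n^d$ equal cubes $I$, where $n=\lceil8dB\rceil$. On the cube with centre $x_I$, use the variable $y=n(x-x_I)\in[-\frac12,\frac12]^d$, and let $\Delta$ be the complex polydisc $|y|_\infty\leq8$. By \eqref{eq:decay}, each first-layer neuron $\phi$ is holomorphic on $\Delta$ and satisfies
\[
\sup_\Delta|\phi-\phi(x_I)|\lesssim n^{d-1}\int_I|\nabla_x\phi|\,dx.
\]
Since $\phi$ is monotone along lines and $|\phi|\leq1$, we have $\int_{[0,1]^d}|\nabla\phi|\leq2d$. Summing over the first layer, we find for each network integers $j_I\geq0$ such that the input $g$ of every second-layer neuron satisfies
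\begin{equation}\label{eq:osc}
\sup_\Delta|g-g(x_I)|\leq S_I:=2^{j_I}N_1,\qquad S_I\lesssim N_1B,\qquad\sum_I2^{j_I}\lesssim n^d.
\end{equation}

\begin{proposition}\label{prop:entropy}
Let $N_1,N_2\geq N_0$ and $B\geq1$, and suppose that $P=N_1N_2$ or $\nu\geq1$. Then $\NN(N_1,N_2,B)$ can be covered by $\exp(CP\Lambda)$ balls of radius $e^{-(2s+2)\Lambda}$ in $L^\infty([0,1]^d)$.
\end{proposition}

\begin{proof}
If $P=N_1N_2$, we round the $O(N_1N_2)$ parameters. This suffices, since the network is Lipschitz in its parameters with a constant polynomial in $N_1N_2B$.

Otherwise \eqref{eq:B} holds, and $\nu\geq1$ gives $N_1\geq e^{L/(2d+2)}$. Put $R=\max\{1,(N_2/L)^{1/d}\}$. Then
\begin{equation}\label{eq:R}
1\leq N_1/R\leq\nu^{1/d},\qquad R^dL\lesssim N_2\ln(1+\nu).
\end{equation}
For the last bound when $R=1$, note that $N_2\leq L$ implies $\nu\geq N_1\geq e^{L/2}$.

By \eqref{eq:osc}, there are $\exp(O(n^d))$ possible sequences $(j_I)$. Fix one of them and a cube $I$, and write $S=S_I$. It suffices to approximate each quantity below to accuracy $e^{-\Gamma L}$, for a large $\Gamma(d,s)$. The two-constants theorem, applied in each variable, gives $\kappa=\kappa(d)\in(0,1)$ with
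\[
\sup_{|y|_\infty\leq2}|g|\leq\Big(\sup_I|g|\Big)^\kappa\Big(\sup_\Delta|g|\Big)^{1-\kappa},
\]
where the supremum on the left is over complex $y$. Let $b=(R/S)^{1/\kappa}$. We distinguish three kinds of second-layer neurons $\sigma(g)$.

\emph{Saturated neurons} are those with $|g(x_I)|\geq2S$. On $I$ they are within $2e^{-2N_1}\leq e^{-\Gamma L}$ of one of the constants $\pm1$.

\emph{Slow neurons} are those with $\sup_I|g|\leq bS$. They satisfy $|g|\leq2R$ for $|y|_\infty\leq2$, and hence $|\im g|\leq1$ within distance $c/R$ of $[-\frac12,\frac12]^d$. Their total contribution to the output, including the output bias, is a single function that is holomorphic and $O(N_2B)$ in this neighbourhood. We divide the cube into $O(R^d)$ smaller cubes and use Taylor polynomials of degree $O(L)$ with rounded coefficients. This covers all such functions with log-cardinality $O(R^dL^{d+1})$.

\emph{The remaining neurons} satisfy $|g|\leq3S$ on $\Delta$. Their gradient on the real cube is $O(S)$, so $|g(y_0)|\geq bS/2$ at some point $y_0$ of a fixed grid with $O(b^{-d})$ points. By Cauchy's estimates, $u=g(y_0+\cdot)/(3\cdot2^dS)$ satisfies $\|u\|\leq1$, and $|u(0)|\gtrsim b$. Since $e^{L/(2d+2)}\leq S\lesssim e^{2L}$, Lemma \ref{lem:volume} gives the required accuracy with a constant $J$ and $T=O(L)$. By \eqref{eq:R}, the log-cardinality for one such neuron is
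\[
\lesssim L^d\ln(2/b)\lesssim L^d\big(j_I+\ln(1+\nu)\big).
\]

Recording the kind of each neuron and its rounded output weight adds $O(N_2L)$. Summing over the cubes and using \eqref{eq:osc} and \eqref{eq:R}, we obtain the total log-cardinality
\[
\lesssim n^d+\sum_I\Big(R^dL^{d+1}+N_2L^d\big(j_I+\ln(1+\nu)\big)\Big)\lesssim B^dN_2L^d\ln(1+\nu)=PL.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $N_1,N_2\geq N_0$, $B\geq1$ and $0\leq k<s$.
\begin{enumerate}
\item[(a)] Every continuous selection $f\mapsto\widehat f\in\NN(N_1,N_2,B)$ satisfies
\[
\sup_{f\in\U}\|f-\widehat f\|_{W^{k,\infty}([0,1]^d)}\geq c\,P^{-(s-k)/d}.
\]
\item[(b)] Without any continuity requirement,
\[
\sup_{f\in\U}\ \inf_{F\in\NN(N_1,N_2,B)}\|f-F\|_{W^{k,\infty}([0,1]^d)}\geq c\,(P\Lambda)^{-(s-k)/d}.
\]
If $P<N_1N_2$ and $\nu<1$, the factor $\Lambda$ can be omitted.
\end{enumerate}
\end{theorem}

\begin{proof}
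\emph{Case 1: $P=N_1N_2$ or $\nu\geq1$.} Let $K=\lceil C_1P^{1/d}\rceil$ for (a) and $K=\lceil C_1(P\Lambda)^{1/d}\rceil$ for (b), with $C_1$ large. For large $N_0$ we have $K\leq e^{2\Lambda}$. Fix $0\neq\varphi\in C_c^\infty((0,1)^d)\cap\U$. For $a\in[-1,1]^{K^d}$, the function
\[
f_a(x)=K^{-s}\sum_{m\in\{0,\dots,K-1\}^d}a_m\varphi(Kx-m)
\]
belongs to $\U$. Define a linear map $\Psi$ by
\[
\Psi(F)_m=\frac{(-1)^kK^{s+d}}{\|\partial_1^k\varphi\|_{L^2}^2}\int F(x)\,(\partial_1^{2k}\varphi)(Kx-m)\,dx.
\]
Then $|\Psi(F)|_\infty\lesssim K^s\|F\|_{L^\infty}$. Integration by parts gives $\Psi(f_a)=a$ and $|\Psi(F)|_\infty\lesssim K^{s-k}\|F\|_{W^{k,\infty}}$. By Proposition \ref{prop:entropy}, the image of $\NN(N_1,N_2,B)$ under $\Psi$ is covered by $\exp(CP\Lambda)$ cubes of side $e^{-\Lambda}$.

Suppose that each $f_a$ is approximated by a network $F_a$ with error at most $cK^{k-s}$, where $c$ is small. Then $|\Psi(F_a)-a|_\infty\leq\frac12$. The $2^{K^d}$ points $\Psi(F_a)$ with $a\in\{-1,1\}^{K^d}$ have mutual distances at least one. Hence $K^d\lesssim P\Lambda$, which contradicts the choice of $K$ in (b).

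In (a), the map $a\mapsto\Psi(F_a)$ is continuous. For $z\in[-\frac12,\frac12]^{K^d}$, the map $a\mapsto a-\Psi(F_a)+z$ sends $[-1,1]^{K^d}$ into itself, so it has a fixed point by Brouwer's theorem. Thus the image of the network class contains a cube of volume one. Comparing volumes gives $K^d\Lambda\leq CP\Lambda$, which contradicts the choice of $K$ in (a).

\emph{Case 2: $P<N_1N_2$ and $\nu<1$.} Now $P\asymp(BLN_1)^d$. Let $K=C_1BLN_1$ and $f=K^{-s}\sin(Kx_1)\in\U$. By \eqref{eq:B}, $K\leq e^{3L}$ for large $N_0$.

Given a network $F$, \eqref{eq:osc} provides a cube $I$ with $S_I\lesssim N_1$. In the variable $y$, the network is holomorphic and $O(N_2B)$ within distance $c/N_1$ of this cube. By Cauchy's estimates, $|\partial_{x_1}^kF|\leq e^{CL}$ within half that distance. Fix a segment that crosses $I$ in the direction $x_1$. On it, truncation of the Chebyshev series gives a polynomial of degree $O(N_1L)$ within $e^{-(3s+1)L}<K^{k-s}/2$ of $\partial_{x_1}^kF$.

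If $\|f-F\|_{W^{k,\infty}}<K^{k-s}/2$, this polynomial changes sign at least $K/(\pi n)-2$ times. For large $C_1$, this exceeds its degree. Hence every network has error at least $K^{k-s}/2\gtrsim P^{-(s-k)/d}$.
\end{proof}

\subsection{Examples}

The widths allowed in \cite[Theorem 5.1]{DLM} are at least $N$ and $N^d$. For $(N_1,N_2)=(N,N^d)$ we have $\nu=L=(d+1)\ln N$, and Theorems \ref{thm:upper} and \ref{thm:lower} give the following.

\begin{corollary}\label{cor:unit}
Let $N\geq N_0$. For every $f\in\U$ there is a tanh network $\widehat f$ with hidden layers of widths $N$ and $N^d$, and with all weights and biases in $[-1,1]$, such that
\[
\|f-\widehat f\|_{W^{k,\infty}([0,1]^d)}\leq\frac{C}{N^{s-k}\big((\ln N)^{d-1}\ln\ln N\big)^{(s-k)/d}}\qquad(0\leq k<s).
\]
With weights bounded by $N^{1/d}$, the error is $O(N^{-(1+1/d)(s-k)})$. Both orders are optimal among continuous selections.
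\end{corollary}

For $f$ outside the unit ball, one multiplies the output weights and the error by $\|f\|_{W^{s,\infty}}$. Our second example concerns layers of equal width.

\begin{corollary}\label{cor:equal}
Let $W\geq N_0$ and $B\geq1$. The best worst-case $W^{k,\infty}$-error of a continuous selection with values in $\NN(W,W,B)$ is of order
\[
\big(W\min\{W,(B\ln W)^d\}\big)^{-(s-k)/d}\ \text{ if }d\geq2,\qquad
\big(W\min\{W,B\ln\ln W\}\big)^{-(s-k)}\ \text{ if }d=1.
\]
In particular, for $d\geq2$ it is $O(W^{-2(s-k)/d})$ if and only if $B\gtrsim W^{1/d}/\ln W$.
\end{corollary}

For $B=W^b$ with $b\geq0$, the convergence exponent is therefore $(s-k)\min\{2/d,\,1/d+b\}$. By Theorem \ref{thm:lower}(b), the same exponent is optimal among all selections, continuous or not.

\section{Summary and discussion}\label{sec:disc}

We have determined the approximation order of tanh networks with two hidden layers as a function of both widths and the weight bound. Up to a factor $O(L)$, the resolution $P^{1/d}$ equals
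\[
\min\big\{(N_1N_2)^{1/d},\ BN_2^{1/d},\ BN_1\big\}.
\]
The first term counts the parameters. The second reflects that the first layer provides only about $B^d$ essentially different features, and the third that the inputs of the second layer have average slope $O(BN_1)$. Table \ref{tab} compares our bounds with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
source & hidden layers & weight bound & norm & error at width $W$\\\hline
\cite{FW} & 1 & polynomial in $W$ & $H^k$ & $W^{-(s-k)/d}$\\
\cite{DLM} & 2 & $O(W^{(d+s^2+k^2)/2})$ & $W^{k,\infty}$ & $W^{-(s-k)/d}\ln^kW$\\
\cite{LWWZ} & 6 & polynomial in $W$ & $L^\infty$ & $W^{-2s/d}$\\\hline
this paper & 2 & $1$ & $W^{k,\infty}$ & $W^{-(s-k)/d}(\ln W)^{-(s-k)}$\\
this paper & 2 & $W^{1/d}/\ln W$ & $W^{k,\infty}$ & $W^{-2(s-k)/d}$\\\hline
\end{tabular}
\caption{Upper bounds for targets of smoothness $s$, for $d\geq2$ and large $W$.}\label{tab}
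\end{table}

Several ingredients come from earlier work. Finite differences of the activation function are classical \cite{Mhaskar,Pinkus} and central to \cite{DLM}. The use of a coarse and a fine scale to exploit a dense weight matrix appears in \cite{Langer,LWWZ}. The Gegenbauer ridge expansion is taken from \cite{Petrushev,Xu}. Deconvolution by $\sigma'$ followed by uniform quadrature, with slopes smaller than the resolved frequency by a logarithmic factor, is used in \cite{FW}. Case 2 of Lemma \ref{lem:uni} is a version of that argument. Repeating neurons to reduce weights is a standard device.

On the side of lower bounds, the comparison of entropies goes back to \cite{KT}. For $P=N_1N_2$, Theorem \ref{thm:lower}(a) is the classical bound for continuous methods \cite{DHM}. Analyticity is used as an obstruction for shallow networks with constrained coefficients in \cite{Attali}. The steps specific to our result are the ridge expansion with polynomial factors (Lemma \ref{lem:ridge}), the exact representation in inexact oscillating coordinates (Lemma \ref{lem:lift}), and the entropy bound for steep neurons (Lemma \ref{lem:volume}).

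The results have three limitations. First, unlike in \cite{DLM}, our constants and the threshold $N_0$ are not explicit, and we do not track their growth in $d$ and $s$. Second, the order is exact for continuous selections, but for arbitrary selections a gap of $\Lambda^{(s-k)/d}$ remains outside the last case of Theorem \ref{thm:lower}(b). Third, $B$ bounds individual weights. The norms of the weight matrices still grow with the width, and constraints on such norms lead to a different problem.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:window}
Let $q$ have degree at most $m$ and satisfy $|q|\leq1$ on $[-1,1]$. Let $a\geq200m$ and
\[
\chi_a(z)=\sqrt{a/\pi}\int_{-2/3}^{2/3}e^{-a(z-w)^2}dw.
\]
There is an absolute constant $C$ such that, for $z=x+\ii y$ with $|y|\leq1$, the entire function $G=q\chi_a$ satisfies
\begin{align*}
|G(z)|&\leq e^{Ca|y|}&&\text{if }|x|\leq5/6,\\
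|G(z)|&\leq e^{Ca|y|-ax^2/50}&&\text{if }|x|\geq5/6,\\
|G(z)-q(z)|&\leq e^{Ca|y|-a/144}&&\text{if }|x|\leq7/12.
\end{align*}
\end{lemma}

\begin{proof}
The normalized Gaussian integral over $\R$ equals one for every complex $z$. The Gaussian tail bound therefore gives $|\chi_a(z)|\leq e^{ay^2-a(|x|-2/3)_+^2}$ for all $x$, and $|1-\chi_a(z)|\leq e^{ay^2-a/144}$ for $|x|\leq7/12$. With \eqref{eq:growth}, this proves the first and third estimates. For $|x|\geq5/6$ we have $|x|-2/3\geq|x|/5$ and $|q(z)|\leq(2|x|+3)^m\leq e^{ax^2/50}$, which proves the second.
\end{proof}

\end{document}
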